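# The Dimension Needed to Optimize Coverage Functions from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to optimize an unknown set function from data is to fix a feature map, learn a linear score, and pick the candidate that scores highest. We determine how many features this requires for coverage functions with unknown cover sets. Over $n$ elements, and for $2\le\alpha\le\sqrt n$, the smallest feature map whose scores give an $\alpha$-approximation on every collection of candidates has dimension $\exp(\tilde\Theta(\sqrt n/\alpha))$. If each value level may use its own hyperplane, the dimension drops to $\exp(\tilde\Theta((\sqrt n/\alpha)^{2/3}))$, and we obtain a distribution-free optimization algorithm with the corresponding running time. In particular, polynomially many features cannot improve the classical factor $\sqrt n$ by more than polylogarithmic terms. The lower bounds are unconditional and concern error-free representation by a fixed feature map. They do not apply to arbitrary algorithms.

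## 1. Introduction

Coverage functions are a central test case for optimization from data. They can be learned to high accuracy from polynomially many samples (Badanidiyuru et al., 2012), yet that many samples do not suffice to maximize them within a constant factor under a cardinality constraint (Balkanski et al., 2017).

Rosenfeld et al. (2018) responded with *distributional optimization from samples* (DOPS). An $\alpha$-DOPS algorithm receives labeled sets from an unknown distribution, followed by $m$ unlabeled candidates from the same distribution. With probability $1-\delta$ over the training data and $1-\epsilon$ over the candidates, it must choose a candidate whose value is within a factor $\alpha\ge1$ of the best.

Their efficient algorithm relies on a feature map under which the objective is linear. For coverage functions with unknown cover sets, their map has dimension about $n^d$, where the *overlap* $d$ is the largest number of elements that cover one item. They suggest that many other classes can be treated in the same way. Exact linearity, however, is more than selection needs: a score only has to order two sets when their values are far apart. How much can be saved by asking only for this?

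**Definition 1.** *A map $\phi:2^{[n]}\to\mathbb R^D$ is **$\alpha$-ranking** for a class $\mathcal F$ if for every $f\in\mathcal F$ there is a $\theta$ such that, for all sets $S,S'$,*

$$f(S)>\alpha f(S')\ \Longrightarrow\ \langle\theta,\phi(S)\rangle>\langle\theta,\phi(S')\rangle .$$

*It is **$\alpha$-separating** if for every $f\in\mathcal F$ and $v\ge0$, some affine function of $\phi(S)$ is negative when $f(S)\le v$ and positive when $f(S)>\alpha v$.*

Ranking says exactly that a highest-scoring candidate is always $\alpha$-optimal. Every ranking map is separating. Let $D_{\rm rank}(n,\alpha)$ and $D_{\rm sep}(n,\alpha)$ be the least dimensions of such maps for the class of all coverage functions, with any number of items and any positive weights.

We determine both quantities up to logarithmic factors in the exponent. For $2\le\alpha\le\sqrt n$,

$$\log D_{\rm rank}=\tilde\Theta\!\left(\frac{\sqrt n}{\alpha}\right),\qquad \log D_{\rm sep}=\tilde\Theta\!\left(\Big(\frac{\sqrt n}{\alpha}\Big)^{2/3}\right),$$

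where $\tilde\Theta$ hides powers of $\log n$. Thus insisting on a single score has an exponential cost. For overlap $d$ with $2\le\alpha\le d\le n^{1/5}$, both dimensions are $n^{\Theta(\sqrt{d/\alpha})}$. In our hard functions each element covers at most one item. The lower bounds therefore hold for every class that contains the weighted rank functions of partition matroids, including the gross substitutes and the submodular functions.

Upper bounds were known at the two ends of this range. Goemans et al. (2009) approximate every monotone submodular function within $\sqrt n$ by the square root of a linear function, which underlies the learner of Balcan & Harvey (2011). For constant $\alpha$, Chebyshev polynomials give scores of degree $O(\sqrt n)$. In the same regime, separation in dimension $\exp(\tilde O(n^{1/3}))$ follows from sketching and the method of Klivans & Servedio (2004); see Hardt et al. (2012) and Feldman & Kothari (2014). Diakonikolas et al. (2025) study a trade-off between time and approximation for the related problem of agnostically learning disjunctions.

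Limits of fixed embeddings were studied by Ben-David et al. (2002). The results closest to ours are the sign-rank bounds of Razborov & Sherstov (2010) for DNF formulas and of Bouland et al. (2017) for promise problems, including gapped majorities. Our bound for separation uses their approach and finds the sharp dependence on the gap.

The bound for ranking needs a different argument, since it exceeds the cost of separating at any one level. We show that a low-dimensional score must grow doubly exponentially from level to level, until it grows faster than its dimension allows. Forced growth of this general kind appears in Beigel's (1994) lower bound for ODD-MAX-BIT.

## 2. Optimizing with a single score

Write a coverage function as

$$f(S)=\sum_u w_u\,\mathbf 1\{S\cap N_u\neq\emptyset\},$$

where $w_u>0$ and $N_u\subseteq[n]$ is the set of elements that cover item $u$. Throughout, $n$ is sufficiently large, logarithms are binary, $\ell=\lceil\log n\rceil$, and

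$$k=\sqrt n/\alpha .$$

**Theorem 1.** *For $2\le\alpha\le\sqrt n$,*

$$\Omega\big(k/\log^{5/2}n\big)\ \le\ \log D_{\rm rank}(n,\alpha)\ \le\ O(k\log n).$$

We prove the upper bound in Sec. 2.1 and the lower bound in Sec. 2.3. We will use the fact that every separating map has

$$D\ge n-1. \tag{1}$$

Indeed, the functions $|S\cap A|$ with $v=0$ show that affine halfspaces shatter the $n$ points $\phi(\{j\})$.

### 2.1. Polynomials of degree $O(\sqrt n/\alpha)$ suffice

The monomials of degree at most $r$ in the indicator vector of $S$ form a map of dimension $n^{O(r)}$. It is therefore enough to find a score of low degree. We use a standard Chebyshev estimate, proved in the appendix.

**Lemma 1.** *For real $t\ge1$ and integer $r\ge1$, there is a polynomial $q_{t,r}$ of degree at most $r$ with $q_{t,r}(0)=0$ and $1\le q_{t,r}\le1+t/r^2$ on $[1,t]$.*

The score will approximate $f^2$.

**Proposition 1.** *For every coverage function $f$ and integer $r\ge1$, there is a polynomial $g$ of degree at most $2r$ such that, on every set,*

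$$f^2\le g\le(8+32n/r^2)f^2 .$$

*Proof.* Ignore elements that cover nothing. Put element $j$ in class $i\in\mathbb Z$ if $2^{i-1}<f(\{j\})\le2^i$. Let $N_{u,i}$ be the part of $N_u$ in class $i$, and let $t_{u,i}=\sum_{i'\le i}|N_{u,i'}|$. Then

$$\sum_{u,i}w_ut_{u,i}2^{-i}=\sum_j f(\{j\})\sum_{i\ge{\rm class}(j)}2^{-i}\le2n. \tag{2}$$

Call $(u,i)$ *wide* if $N_{u,i}\ne\emptyset$ and $t_{u,i}>r^2$. Let $N_u^0$ be the union of the remaining sets $N_{u,i}$, so that $|N_u^0|\le r^2$. Define

$$p_0(S)=\sum_uw_u\,q_{r^2,r}(|S\cap N_u^0|),\qquad p_1(S)=2n\sum_{(u,i)\text{ wide}}\frac{w_u2^i}{t_{u,i}}\,q_{t_{u,i},r}(|S\cap N_{u,i}|),$$

and take $g=2p_0^2+2p_1$.

Fix $S$. Let $H$ be the set of wide pairs with $S\cap N_{u,i}\ne\emptyset$, and let $Y=\sum_{(u,i)\in H}w_u$. Then $f(S)\le p_0(S)+Y$. By Cauchy–Schwarz and (2),

$$Y^2\le2n\sum_{(u,i)\in H}w_u2^i/t_{u,i}\le p_1(S).$$

Hence $f(S)^2\le g(S)$.

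For the other direction, $p_0(S)\le2f(S)$. Every class that meets $S$ has $2^i<2f(S)$, so these powers sum to at most $4f(S)$. For wide pairs, Lemma 1 bounds $q_{t_{u,i},r}$ by $2t_{u,i}/r^2$. Therefore

$$p_1(S)\le\frac{4n}{r^2}\sum_{(u,i)\in H}w_u2^i\le\frac{16n}{r^2}f(S)^2. \qquad\square$$

For $\alpha\ge4$, take $r=\lceil8k\rceil$. Then $f^2\le g\le\alpha^2f^2$, so $f(S)>\alpha f(S')$ implies $g(S)>g(S')$. For $2\le\alpha<4$, use $\sum_uw_uq_{n,\lceil\sqrt n\rceil}(|S\cap N_u|)$, which lies between $f$ and $2f$. This proves the upper bound of Theorem 1.

### 2.2. Hiding the cover sets

Both lower bounds use the following construction. Let $c=2^h$ be the power of two with $128\alpha\le c<256\alpha$. Note that $h\le\ell$.

We first need two distributions that look alike locally, although one is usually zero and the other never is. The lemma is a variant of the dual polynomial for OR of Špalek (2008), and is proved in the appendix.

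**Lemma 2.** *Let $B\ge2$ and $J\ge1$ be integers, and let $V$ be uniform on the nonzero vectors of $\mathbb Z_B^{cJ^2}$. There are distributions $P_0,P_1$ on $\mathbb Z_B^{cJ^2}$ that have the same marginals on every $J$ coordinates and satisfy*

$$P_1(0)=0,\qquad P_0(0)\ge1-5/c,\qquad P_0\ge V/c .$$

**The block gadget.** A gadget with parameters $(B,J,\lambda)$ has $L=c\lambda$ items. Let $I=[L]\times[cJ^2]$, viewed as one block of coordinates per item. The elements are the triples in $I\times[B]\times\mathbb Z_B$, so there are $B^2c^2\lambda J^2$ of them.

A *secret* $s$ consists of independent uniform choices $b_i\in[B]$ and $\sigma_i\in\mathbb Z_B$ for $i\in I$. If $i$ lies in block $u$, the element $(i,b_i,\sigma_i)$ covers item $u$. All other elements cover nothing. For $x\in\mathbb Z_B^{I\times[B]}$, define

$$S_x=\{(i,b,a):a\ne x_{i,b}\},\qquad z_i=x_{i,b_i}-\sigma_i .$$

The set $S_x$ does not depend on the secret. It covers item $u$ exactly when block $u$ of $z$ is nonzero.

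Call $z$ *sparse* if at most $32\lambda$ of its blocks are nonzero, and *full* if all of them are. Among at most $L$ independent blocks from $P_0$, the expected number of nonzero blocks is at most $5\lambda$. Thus

$$\Pr[\text{at least }30\lambda\text{ are nonzero}]\le(e/6)^{30\lambda}\le2^{-30\lambda}. \tag{3}$$

For a signed measure $\psi$ on $\mathbb Z_B^I$, let $\psi_s(x)=B^{|I|}\psi(z)$. With $x$ uniform, $\mathbb E_x[\psi_sF]$ is the integral of $\mathbb E[F\mid z]$ against $\psi$. Define

$$\hat\psi(\xi)=\sum_z\psi(z)e^{-2\pi\mathrm i\langle\xi,z\rangle/B},\qquad\Gamma(\psi)=\max_\xi|\hat\psi(\xi)|\,B^{-|\xi|/2},$$

where $|\xi|$ counts nonzero coordinates. The next lemma is the pattern matrix bound of Sherstov (2011) over $\mathbb Z_B$. Its proof is also in the appendix.

**Lemma 3.** *For every real function $F(x)$ that does not depend on $s$,*

$$\mathbb E_s\big(\mathbb E_x[\psi_sF]\big)^2\le\Gamma(\psi)^2\,\mathbb E_xF^2 .$$

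### 2.3. No feature map does much better

Let $\phi$ be $\alpha$-ranking of dimension $D$. Set $\kappa=\lceil\log(n(D+2))\rceil$ and $Q=2^\kappa$. Then $\kappa\ge\ell$, and $\kappa=O(\log D)$ by (1). We derive a contradiction from

$$\kappa\le c_0\,k/\ell^{5/2} \tag{4}$$

for a small absolute constant $c_0>0$. This will prove the lower bound of Theorem 1.

For each $f$, fix a score $g(S)=\langle\theta,\phi(S)\rangle$ that ranks it, and define

$$U(v)=\max\{g(S):f(S)\le v\},\qquad\Delta_i=U(c^{i+1})-U(c^i).$$

The ranking property gives

$$f(S)>\alpha v\ \Longrightarrow\ g(S)>U(v). \tag{5}$$

*Window $i$* consists of the $h$ powers of two in $[c^i,c^{i+1})$. When working in window $i$, we write $y(v)=U(v)-U(c^{i-1})$. In particular, $y(c^i)=\Delta_{i-1}$ and $y(c^{i+1})\ge\Delta_i$.

Let $\rho_i=2^{i-1}$ and $\lambda_i=\rho_i\ell^2$. Let $\tau\ge1$ be the first index with $\lambda_\tau\ge\kappa\ell$, so that $\lambda_\tau\le2\kappa\ell$. We construct one function $f$ for which

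$$\Delta_1>0,\qquad\Delta_0\le Q\Delta_1, \tag{6}$$

$$\Delta_{\tau+1}\le Q^h\Delta_\tau, \tag{7}$$

$$\Delta_{i+1}\ge2^{27\lambda_i}\Delta_i\qquad(1\le i\le\tau). \tag{8}$$

These are contradictory, because (6) and (8) give $\Delta_\tau>0$, while $27\lambda_\tau>\kappa h$.

The function is a sum of gadgets with disjoint elements, disjoint items and independent secrets. Each gadget enforces one property with probability at least $1-1/n$. A gadget *at level $v$* has an additional base element, which covers a private item of weight $v/2$ and belongs to all of the gadget's test sets. By (5), these test sets score above $U(v/c)$.

**Step 1: the increments cannot change too quickly.** Two random words in $[c]^{c\kappa}$ agree in at least $6\kappa$ positions with probability at most $2^{-6\kappa}$. Hence there is a code of $Q$ words whose pairwise agreements are all below $6\kappa$.

A *code gadget* has elements $[c\kappa]\times[c]$ and a uniformly random secret codeword $a$. Each element $(p,a_p)$ covers a private item, and the other elements cover nothing. Let $E_b=\{(p,b_p):p\in[c\kappa]\}$.

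To obtain (6), use one code gadget with item weight $c/\kappa$ and no base element. Its test sets are the complements of the sets $E_b$ within the gadget. The test set for $b=a$ has value $0$. Every other test set has value in $[c^2-6c,c^2]$, which exceeds $\alpha c$. Thus $g-U(c)$ is at most $-\Delta_0$ when $b=a$, and lies in $(0,\Delta_1]$ otherwise. In particular, $\Delta_1>0$.

Fix the secrets of all other gadgets, and suppose that $\Delta_0>Q\Delta_1$ for $D+2$ choices of $a$. Form the square matrix of values $g-U(c)$, with these codewords indexing both secrets and test sets. It is strictly diagonally dominant by rows, so it has rank $D+2$. But every row is an affine function of the same feature vectors, so the rank is at most $D+1$. Hence (6) fails with probability at most $(D+1)/Q<1/n$.

To obtain (7), place a code gadget at each level $v$ of window $\tau+1$. Its item weight is $v/(64\kappa)$, and its test sets are the sets $E_b$ together with the base element. The value exceeds $2\alpha v$ when $b=a$, and is at most $v$ otherwise. So $g-U(c^\tau)$ exceeds $y(2v)$ on the diagonal and lies in $(0,y(v)]$ off it. The same rank argument gives $y(2v)\le Qy(v)$, except with probability $1/n$. Chaining these $h$ inequalities gives (7).

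**Step 2: block gadgets relate full and sparse inputs.** Let $K=128\kappa\ell$. For $1\le i\le\tau$, place a block gadget at each level $v$ of window $i$, with

$$B=2,\qquad J=\lceil K/\rho_i\rceil,\qquad\lambda=\lambda_i,$$

and item weight $v/(64\lambda)$. Its test sets are the sets $S_x$ together with the base element. All of them have value at most $cv$. Sparse inputs have value at most $v$, and full inputs have value above $2\alpha v$.

Since $\rho_i\le K$, such a gadget uses $O(c^2\ell^2K^2/\rho_i)$ elements. All gadgets together, including those of Step 1, use

$$O(hc^2\ell^2K^2)=O(\alpha^2\kappa^2\ell^5)$$

elements. By (4), they fit in $[n]$. In particular, there are fewer than $n$ gadgets, and each block gadget has $2L+1\le n$.

Fix one block gadget and write $\rho=\rho_i$. Expand $P_1^{\otimes L}$ around $P_0^{\otimes L}$ and truncate:

$$R=\sum_{A\subseteq[L],\,|A|<\rho}(P_1-P_0)^{\otimes A}\otimes P_0^{\otimes([L]\setminus A)},\qquad\psi=P_1^{\otimes L}-R .$$

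The $\ell_1$ norms of the terms of $R$ sum to at most $(2L+1)^{\rho-1}\le n^{\rho-1}$. Since $\rho\le\lambda$, (3) shows that $|R|$ puts mass at most $n^{\rho-1}2^{-30\lambda}$ outside the sparse inputs.

Every term of $\psi$ has at least $\rho$ factors $P_1-P_0$. The Fourier coefficients of each such factor vanish on supports of size at most $J$. Hence $\hat\psi(\xi)=0$ for $|\xi|\le K$, and $\Gamma(\psi)\le n^\rho2^{-K/2}$.

The affine functions of the features of the test sets form a space of functions of $x$. This space has dimension at most $D+1$ and does not depend on any secret. Apply Lemma 3 to an orthonormal basis, sum, and use Markov's inequality. With probability at least $1-1/n$, every $F$ in the space satisfies

$$|\mathbb E_x[\psi_sF]|\le Qn^\rho2^{-K/2}\|F\|_\infty\le\frac{2^{-30\lambda}}Q\|F\|_\infty. \tag{9}$$

The last step uses $2\kappa+\rho\ell+30\lambda\le64\kappa\ell=K/2$.

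By a union bound, we can now fix secrets for which (6), (7) and all instances of (9) hold.

**Step 3: growth forces faster growth.** Consider level $v$ in window $i\le\tau$, and let $X=\Delta_i+\Delta_{i+1}$. Let $F(x)$ be the score of the test set indexed by $x$, minus $U(v)$, and let $G(z)=\mathbb E[F\mid z]$. The values of the test sets and (5) give

- $-y(v)\le F\le X$ everywhere;
- $F\le0$ on sparse inputs;
- $F>U(2v)-U(v)$ on full inputs.

The measure $P_1^{\otimes L}$ is supported on full inputs. So (9) yields

$$y(2v)-y(v)\le\int G\,dR+\frac{2^{-30\lambda}}Q\big(y(v)+X\big). \tag{10}$$

First let $i=1$. Then $R=P_0^{\otimes L}$ is nonnegative, so the integral is at most $2^{-30\lambda}X$. By (6), $y(v)\le\Delta_0+\Delta_1\le(Q+1)X$. The right side of (10) is therefore at most $3\cdot2^{-30\lambda}X$. Summing over the window gives

$$\Delta_1\le2^{-28\lambda}(\Delta_1+\Delta_2),$$

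which implies (8) for $i=1$.

Now let $i\ge2$, and assume (8) for $i-1$. Our bounds on $R$ give

$$\int G\,dR\le n^{\rho-1}\big(y(v)+2^{-30\lambda}X\big).$$

Together with (10), this shows that $y(2v)\le n^\rho(y(v)+2^{-30\lambda}X)$. Iterate across the window, using $n^{\rho h}\le2^\lambda$ and $h\le2^\lambda$:

$$\Delta_i\le2^\lambda\Delta_{i-1}+2^{-28\lambda}(\Delta_i+\Delta_{i+1}).$$

Since $\lambda=2\lambda_{i-1}$, the induction hypothesis gives $\Delta_{i-1}\le2^{-2\lambda}\Delta_i$. Hence $\Delta_i/2\le2^{-28\lambda}\Delta_{i+1}$, which proves (8) for $i$. This completes the proof of Theorem 1. $\square$

## 3. Optimizing with several thresholds

The preceding proof relies on one score serving all levels. Using a separate hyperplane for each level improves the exponent.

**Theorem 2.** *For $2\le\alpha\le\sqrt n$,*

$$\Omega\big(k^{2/3}/\log n\big)\ \le\ \log D_{\rm sep}(n,\alpha)\ \le\ O(k^{2/3}\log n).$$

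*Moreover, coverage functions have an $\alpha$-DOPS algorithm whose time and sample complexity are $n^{O(k^{2/3})}\,\mathrm{poly}(m,1/\epsilon,1/\delta)$, counting an arithmetic operation on labels as one step.*

In particular, a separating or ranking map of polynomial dimension must have $\alpha=\Omega(\sqrt n/\log^3n)$.

### 3.1. Separating one level

We show that monomials of degree at most $5r$ are separating, where $r=\lceil k^{2/3}\rceil$. As in Klivans & Servedio (2004), we combine a decision list with Chebyshev polynomials. Here the list is chosen according to marginal values.

For $v=0$, the linear function $\sum_{j\in S}f(\{j\})$, minus a small positive constant, suffices. Otherwise, rescale so that $v=1$.

Call $j$ *large for $T$* if $f(T\cup\{j\})-f(T)>1/r$. A sequence of at most $r$ elements is *admissible* if each element is large for the set of its predecessors. Pad these sequences to length $r$ with the symbol $\infty$, and order them lexicographically. Let $T$ be the first admissible sequence contained in $S$. If $|T|=r$, then $f(S)>1$. If $|T|<r$, then no element of $S$ is large for $T$.

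For an admissible $T$ with $|T|<r$ and an item $u$ that $T$ does not cover, let $N_u^T$ consist of the elements of $N_u$ that are not large for $T$. Summing marginal values gives $\sum_uw_u|N_u^T|\le n/r$. With $t=4n/(r\alpha)$, the items with $|N_u^T|>t$ therefore have total weight at most $\alpha/4$. Define

$$p_T(S)=f(T)+\sum_{u:\,|N_u^T|\le t}w_u\,q_{t,4r}(|S\cap N_u^T|),$$

where the sum is over items that $T$ does not cover. Since $r^3\ge n/\alpha^2$,

$$1+\frac t{16r^2}\le1+\frac\alpha4\le\frac{3\alpha}4 .$$

Whenever $T$ is the first sequence contained in $S$, it follows that

$$f(S)-\alpha/4\le p_T(S)\le(3\alpha/4)f(S).$$

Thus $p_T(S)\le3\alpha/4$ if $f(S)\le1$, and $p_T(S)>3\alpha/4$ if $f(S)>\alpha$.

Choose $\beta>3\alpha/4$ so that no $p_T$ takes a value in $(3\alpha/4,\beta]$. Put $\tilde p_T=p_T-\beta$ if $|T|<r$, and $\tilde p_T=1$ if $|T|=r$. If positive coefficients $\Lambda_T$ decrease fast enough along the order, then

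$$\sum_T\Lambda_T\,\mathbf 1\{T\subseteq S\}\,\tilde p_T(S)$$

has the sign of its first nonzero term. It is a separating polynomial of degree at most $5r$. $\square$

### 3.2. Algorithm

Let $\phi$ be the monomial map of Sec. 3.1, and let $D$ be its dimension.

> **Algorithm 1**
>
> 1. Draw $N=\lceil4m^2/(\epsilon\delta)\rceil$ labeled sets, and call their values *anchors*.
> 2. Draw a second sample. For each anchor $v$, use linear programming to find an affine function $H_v$ of $\phi$ that is at most $-1$ on the sampled sets with $f\le v$, and at least $1$ on those with $f>\alpha v$.
> 3. Let $\hat f(S)$ be the least anchor $v$ with $H_v(S)<0$, or $\infty$ if there is none.
> 4. Return a candidate that maximizes $\hat f$.

The programs are feasible by Sec. 3.1. Say that $H_v$ errs on $S$ if $f(S)\le v$ and $H_v(S)\ge0$, or if $f(S)>\alpha v$ and $H_v(S)<0$.

A consistent halfspace has error at most $\epsilon'$ with probability $1-\delta'$ after $O((D\log(1/\epsilon')+\log(1/\delta'))/\epsilon')$ samples (Blumer et al., 1989). Take $\epsilon'=\epsilon/(2mN)$ and $\delta'=\delta/(2N)$. With probability $1-\delta/2$ over training, the chance that some $H_v$ errs on some candidate is at most $\epsilon/2$.

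Call an ordered pair of candidates *bad* if $\alpha f(S)<f(S')$ and no anchor lies in $[f(S),f(S')/\alpha)$. Condition on $S'$. For a bad pair, $f(S)$ is the unique largest value below $f(S')/\alpha$ among $N+1$ exchangeable values. This has probability at most $1/(N+1)$. By Markov's inequality, with probability $1-\delta/2$ over the anchors, the chance of any bad pair is at most $\epsilon/2$.

Suppose that there are no errors and no bad pairs. Then $f\le\alpha\hat f$ on every candidate. If $\alpha f(S)<f(S')$, take an anchor $v\in[f(S),f(S')/\alpha)$. We obtain

$$\hat f(S)\le v<f(S')/\alpha\le\hat f(S'),$$

so $S$ is not returned. This proves the algorithmic part of Theorem 2. $\square$

### 3.3. A matching lower bound

We use the following theorem of Forster (2002). Given at least $D'$ vectors in $\mathbb R^{D'}$, any $D'$ of which are linearly independent, one can apply an invertible linear map and normalize them to unit length so that their average outer product is $I/D'$.

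**Proposition 2.** *Let $B\ge81$ and $K\ge1$ be integers, $\lambda=K\ell$, and $J=\lceil30\lambda/\log B\rceil$. Suppose that $B^2c^2\lambda J^2\le n$. Then every map that is $\alpha$-separating for the block gadgets with parameters $(B,J,\lambda)$ and unit weights has $D+1\ge B^{K/4}/6$.*

*Proof.* Sparse inputs have value at most $32\lambda$, and full inputs have value $c\lambda>32\alpha\lambda$. So the map must separate them. Following Razborov & Sherstov (2010), we construct a signed measure that has small $\Gamma$ and is bounded below on almost all inputs.

Let $\delta_0$ be the point mass on the zero block, let $\gamma=2^{-11\lambda}$, and set

$$R=\sum_{|A|\le K}(V-\delta_0)^{\otimes A}\otimes\delta_0^{\otimes([L]\setminus A)},$$

$$\psi=P_1^{\otimes L}+\gamma V^{\otimes L}-\big(\mathbf 1_{\rm sparse}P_0^{\otimes L}+\gamma R\big).$$

The measure $R$ is supported on sparse inputs. We have $V+\delta_0\le cP_0$, $\delta_0\le P_0/(1-5/c)$ and $c(L+1)\le n$. Hence, pointwise,

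$$|R|\le\big(c(L+1)\big)^K(1-5/c)^{-L}P_0^{\otimes L}\le2^{11\lambda}P_0^{\otimes L}.$$

So $\psi_s\le0$ on sparse inputs, $\psi_s\ge\gamma$ on full inputs, and $\psi_s=0$ elsewhere.

To bound $\Gamma$, write

$$\psi=\big(P_1^{\otimes L}-P_0^{\otimes L}\big)+\mathbf 1_{\rm not\ sparse}P_0^{\otimes L}+\gamma\big(V^{\otimes L}-R\big).$$

The first part contributes at most $2B^{-J/2}$ by Lemma 2. The second contributes at most $2^{-30\lambda}$ by (3).

The measure $V^{\otimes L}-R$ is the same sum as $R$, taken over $|A|>K$. Its term for $A$ has a nonzero coefficient at $\xi$ only if $\xi$ meets every block in $A$, and that coefficient has magnitude at most $2^{|A|}$. The total coefficient therefore vanishes for $|\xi|\le K$ and has magnitude at most $3^{|\xi|}$ otherwise. Since $81\le B\le n$,

$$\Gamma(\psi)\le2^{1-15\lambda}+2^{-30\lambda}+\gamma B^{-K/4}\le3\gamma B^{-K/4}. \tag{11}$$

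Put $D'=D+1$. We may assume that $D'\le B^{K/4}$, as otherwise we are done. Perturb the vectors $(\phi(S_x),1)$ into general position, preserving all strict separations, and apply Forster's theorem. This gives unit vectors $u_x$ and, for each secret, a unit separator $\theta_s$. They satisfy

$$\mathbb E_x|\langle\theta_s,u_x\rangle|\ge\mathbb E_x\langle\theta_s,u_x\rangle^2=1/D'.$$

A uniform input fails to be full with probability at most $LB^{-cJ^2}\le n2^{-30\lambda}\le1/(2D')$. The signs of $\psi_s$ agree with those of the separator, so for every $s$,

$$\big\|\mathbb E_x[\psi_s(x)u_x]\big\|\ge\mathbb E_x\big[\psi_s(x)\langle\theta_s,u_x\rangle\big]\ge\frac\gamma{2D'}.$$

Lemma 3, applied to each coordinate of $u_x$, bounds the mean square of the left side by $\Gamma(\psi)^2$. With (11), this gives $D'\ge B^{K/4}/6$. $\square$

Take $B=81$. The gadget then has $O(\alpha^2K^3\ell^3)$ elements, so we may choose $K=\lfloor c_1k^{2/3}/\ell\rfloor$ for a small constant $c_1>0$. When this $K$ is bounded by a constant, (1) already gives the claimed bound. This completes the proof of Theorem 2.

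### 3.4. Bounded overlap

The same tools determine how far the dimension $n^d$ of Rosenfeld et al. (2018) can be reduced.

**Theorem 3.** *Let $2\le\alpha\le d\le n^{1/5}$. For coverage functions of overlap at most $d$, the least dimensions of $\alpha$-ranking and of $\alpha$-separating maps are both $n^{\Theta(\sqrt{d/\alpha})}$.*

*Proof.* With $r=\lceil\sqrt{d/(\alpha-1)}\rceil$, the polynomial $\sum_uw_uq_{d,r}(|S\cap N_u|)$ lies between $f$ and $\alpha f$. This gives the upper bound.

For the lower bound, apply Proposition 2 with $B=\lfloor n^{1/4}\rfloor$ and $K=\lfloor c_2\sqrt{d/\alpha}\rfloor$. Now $J=O(K)$, so the overlap $cJ^2$ is at most $d$ for a small constant $c_2>0$. The gadget has $O(\sqrt n\,d^2\ell)\le n$ elements. If $K=0$, use (1), whose proof needs only overlap one. $\square$

### 3.5. What the bounds mean for learning

Definition 1 allows no errors. This corresponds to the existence of a zero-loss rule, which the analysis of Rosenfeld et al. (2018) uses. The restriction matters. For a function with polynomially many items and any fixed distribution, probabilistic polynomials give a score of degree $O(\log n\log(n/\epsilon))$ that equals $f$ outside a set of measure $\epsilon$ (Aspnes et al., 1994). We know of no comparably efficient way to find such a score from samples.

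Below our bound, convex training can fail completely.

**Corollary 1.** *Let $\phi$ have dimension less than $D_{\rm sep}(n,\alpha)$. Then there are a coverage function $f$ and independent random sets $S,S'$, with $f(S)>\alpha f(S')$ always, such that $\theta=0$ minimizes*

$$\mathbb E\,\mathcal L\big(\langle\theta,\phi(S)-\phi(S')\rangle\big)$$

*for every convex loss $\mathcal L$. If $\mathcal L$ is strictly convex, every minimizer gives $S$ and $S'$ equal scores with probability one.*

*Proof.* For some $f$ and $v$, the features of the sets with $f>\alpha v$ cannot be strictly separated from those of the sets with $f\le v$. Their convex hulls therefore meet. This gives distributions on the two families with $\mathbb E\phi(S)=\mathbb E\phi(S')$. Both claims follow from Jensen's inequality. $\square$

## 4. Conclusions

We determined the dimension that error-free linear selection requires for coverage functions, up to logarithmic factors in the exponent. Monomials are nearly optimal features in both settings we considered. For a single score, nearly the best one can do is to predict $f^2$. Allowing one hyperplane per level reduces the exponent from $\sqrt n/\alpha$ to its two-thirds power.

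Our results do not settle the computational complexity of DOPS for coverage functions. They show that a polynomial-time algorithm with ratio $n^{1/2-\Omega(1)}$ cannot rely on error-free separation in a feature space of polynomial dimension fixed in advance. Whether adapting the features to the data can give a constant ratio remains open.

# Appendix

## A. Proofs of the lemmas in Section 2

*Proof of Lemma 1.* For $t=1$, take $q(y)=y$. Otherwise, let $T_r$ be the Chebyshev polynomial of degree $r$, and let $a=T_r\big(\frac{t+1}{t-1}\big)$. Convexity on $[1,\infty)$ and $T_r'(1)=r^2$ give $a\ge1+2r^2/(t-1)$. Set

$$q(y)=\frac{a-T_r\big(\frac{t+1-2y}{t-1}\big)}{a-1}.$$

Then $q(0)=0$. For $y\in[1,t]$ the Chebyshev term lies in $[-1,1]$, so $1\le q(y)\le1+2/(a-1)\le1+t/r^2$. $\square$

*Proof of Lemma 2.* On the $J+2$ points $\{0,1\}\cup\{cj^2:j\in[J]\}$, define $\omega(t)=1/\prod_{t'\ne t}(t-t')$. By Lagrange interpolation, $\sum_t\omega(t)p(t)=0$ for every polynomial $p$ of degree at most $J$. The identity

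$$\prod_{i\in[J]\setminus\{j\}}|j^2-i^2|=\frac{(J-j)!\,(J+j)!}{2j^2}$$

gives

$$\frac{|\omega(cj^2)|}{|\omega(0)|}=\frac{2\,(J!)^2}{(cj^2-1)(J-j)!\,(J+j)!}\le\frac2{cj^2-1}.$$

These ratios sum to at most $4/c$.

Normalize the part of $\omega$ that has the sign of $\omega(0)$ to a distribution $\pi_0$, and the other part to a distribution $\pi_1$. They have the same moments up to order $J$. Since $\omega(0)$ and $\omega(1)$ have opposite signs, $\pi_0(0)\ge1-4/c$ and $\pi_1(0)=0$.

For $b\in\{0,1\}$, draw $t\sim\pi_b$ and then a uniform vector with exactly $t$ nonzero coordinates. The probability of any pattern on $J$ coordinates is a polynomial in $t$ of degree at most $J$, so the two resulting distributions have the same $J$-coordinate marginals. Mixing each of them with $V$, giving $V$ weight $1/c$, yields $P_0$ and $P_1$. $\square$

*Proof of Lemma 3.* Let $\chi_{\xi,b}(x)=\exp(2\pi\mathrm i\sum_i\xi_ix_{i,b_i}/B)$. By Fourier inversion,

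$$\psi_s(x)=\sum_\xi\hat\psi(\xi)\,e^{-2\pi\mathrm i\langle\xi,\sigma\rangle/B}\,\chi_{\xi,b}(x).$$

Averaging over $\sigma$ removes the cross terms, so

$$\mathbb E_s\big(\mathbb E_x[\psi_sF]\big)^2=\sum_\xi|\hat\psi(\xi)|^2B^{-|\xi|}\sum_{b\in[B]^{\operatorname{supp}\xi}}\big|\mathbb E_x[F\chi_{\xi,b}]\big|^2 .$$

The characters in this double sum are distinct. Bessel's inequality completes the proof. $\square$
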